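# Optimal Baselines for Pass@K Policy Optimization: √k Spare Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass-at-$k$ Policy Optimization (PKPO) turns the rewards of $n\ge k$ samples into weights that give an unbiased gradient of the pass@k, or of its continuous analog, the max@k. A succession of baselines has lowered its variance. We determine how much further this can go. We measure variance by the expected sum of squared weights, and compare it with that of an oracle: the best unbiased transformation chosen with knowledge of the task's reward distribution.

The worst-case ratio to the oracle is infinite for the PKPO estimators. It is exactly $n/(n-k)$ for the more recent centered estimator, and no centered estimator does better. We construct a closed-form, uncentered transformation whose ratio is at most $1+(n-1)/(n-k)^2$ for every reward distribution, binary or continuous.

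We also prove a matching lower bound. The excess of our ratio over one is within a factor $e$ of optimal for all $n>k$, and is asymptotically optimal when $(n-k)^2/n$ tends to zero or infinity. Hence a constant ratio is attainable exactly when $n-k$ is at least of order $\sqrt k$. Centered estimators need order $k$.

## 1 Introduction

Walder and Karkhanis [1] showed that any policy gradient algorithm can optimize the expected best reward among $k$ attempts. It suffices to draw $n\ge k$ samples and transform their rewards jointly. Many transformations give the same expected gradient, and they differ in variance. The conclusion of [1] names better baselines as a direction for further work.

For $k=1$ there is little to gain, since the other $n-1$ samples estimate the mean reward well. For large $k$, an unbiased estimate of the objective uses up $k$ of those samples, which suggests that a good baseline needs a constant fraction of the batch to spare. We show that about $\sqrt k$ spare samples suffice, and that no method manages with fewer.

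The reason is a selection effect. The pass@k gradient puts its largest weights on batches with unusually few successes. The baseline has to be accurate on those batches, so it should estimate the pass rate with a particular upward bias.

**Related Literature.** Tang et al. [2] used the best of the other $k-1$ rewards as a baseline when $n=k$. The preferred estimator $s^{(\mathrm{loo}-1)}$ of [1] averages this over all subsets. Takashiro et al. [3] observed that its weights are not centered, gave a leave-two-out baseline that centers them exactly, and reported lower variance in language model training. Theirs is the closest work to ours and the strongest baseline we know of. Closely related centered estimators appear in [4, 5], and [6] extends them to all order statistics. We know of no earlier lower bound on the ratio to the oracle for $k\ge2$.

Oracle baselines are studied in [7] and leave-one-out baselines in [8]. For $k=1$, the two are compared in [9, 10]. The $k=1$ analog of our lower bound is the classical minimaxity of the sample proportion under normalized squared error [11]. We also use Halmos's completeness argument [12], Hoeffding's decomposition [13], the information inequality method of Hodges and Lehmann [14], and summation by parts for discrete exponential families [15].

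**Overview and Contributions.** Write $\varepsilon=(n-1)/(n-k)^2$. For $2\le k<n$ we prove the following.

| Transformation | Worst-case ratio to the oracle |
|---|---|
| PKPO [1] | $\infty$ |
| Centered [3] | exactly $n/(n-k)$ |
| Tilted (this paper) | at most $1+\varepsilon$ |
| Any unbiased transformation | at least $1+\varepsilon\max\{e^{-1},(1+2\varepsilon^{1/3})^{-2}\}$ |

Section 2 identifies the oracle and shows that centering costs exactly one sample. Section 3 gives the new baseline and the lower bound for binary rewards. Section 4 shows that continuous rewards are no harder. Section 5 compares the estimators task by task. Appendix A extends the lower bound to estimators that are nonlinear in the scores, and shows that our improvement is impossible for general objectives of $k$ samples.

**How to Apply this Method.** For $0\le c\le n-k$ set
$$
w(c)=\frac{\binom{n-1-c}{k-1}}{\binom{n-1}{k-1}},\qquad
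\beta(c)=\frac{c\,(n-1-c)}{c\,(n-1-c)+(n-k-c)^2},
\tag{1}
$$
and set $w(c)=0$, $\beta(c)=1$ for larger $c$. Sort the rewards so that $g_1\ge\dots\ge g_n$, and replace $g_i$ by
$$
s_i^{(\mathrm{tilt})}=\frac kn\Big[\sum_{c=i}^{n-1}w(c-1)\big(1-\beta(c-1)\big)(g_c-g_{c+1})-\sum_{c=1}^{i-1}w(c)\beta(c)(g_c-g_{c+1})\Big].
\tag{2}
$$
This takes one sort and two cumulative sums, so the cost is $\mathcal O(n\log n)$. Appendix B gives code.

## 2 The Oracle Baseline

### 2.1 Measuring the Variance

Throughout, $2\le k\le n$. Let $x_1,\dots,x_n$ be i.i.d. samples from a positive, differentiable policy $P_\theta$ on a finite action space. They have real rewards $g_i=g(x_i)$ with law $F$, and scores $z_i=\nabla_\theta\log P_\theta(x_i)$. The max@k is $\mathbb E\max(g_1,\dots,g_k)$, which for binary rewards is the pass@k.

A *transformation* is a map $T:\mathbb R^n\to\mathbb R^n$, with gradient estimator $\widehat\nabla_T=\sum_iT_i(g)z_i$. It is *unbiased* if $\mathbb E\widehat\nabla_T=\nabla_\theta\,\mathrm{max@k}$ for every policy and reward function. The basic example [1, Theorem 4] is
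$$
s_i=\binom nk^{-1}\sum_{|I|=k,\ i\in I}\ \max_{j\in I}g_j .
$$
Subtracting $\max_{j\in I\setminus i}g_j$ from each summand gives $s_i^{(\mathrm{loo}-1)}$. We measure a transformation by
$$
V(T,F)=\mathbb E\sum_{i=1}^nT_i(g)^2 .
$$

**Lemma 1.** *Let $\mu(y)=\mathbb E[z\mid g=y]$ and $\sigma^2(y)=\mathbb E[\|z-\mu(y)\|^2\mid g=y]$. For unbiased $T$,*
$$
\min_y\sigma^2(y)\,V(T,F)\le\mathbb E\|\widehat\nabla_T-\nabla_\theta\,\mathrm{max@k}\|^2\le\Big(\max_y\sigma^2(y)+n\max_y\|\mu(y)\|^2\Big)V(T,F).
$$

*Proof.* The scores are independent given the rewards. The error therefore equals $\mathbb E\sum_iT_i^2\sigma^2(g_i)$ plus the total variance of $\sum_iT_i\mu(g_i)$. By Cauchy–Schwarz, the latter is at most $n\max_y\|\mu(y)\|^2\,V(T,F)$. ∎

Let $\kappa\ge1$ be the ratio of the two constants in Lemma 1. Every upper bound below on a ratio of values of $V$ also bounds the ratio of mean squared errors, after multiplication by $\kappa$. The factor $\kappa$ is near one when the scores are mostly noise whose size does not depend on the reward. Measurements on language models find that noise does dominate: signal and noise in a per-prompt gradient typically balance only after hundreds or thousands of samples [16]. Our lower bounds need no such condition, because every $F$ arises from a policy with $\kappa=1$ (let the score be an independent random sign).

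### 2.2 A Lower Bound for Each Task

We use the following completeness fact [12]. If a symmetric function of i.i.d. variables has mean zero under every law whose support is a given finite set $A$, then it vanishes on tuples from $A$. Indeed, its mean is a homogeneous polynomial in the probabilities, and the coefficients are positive multiples of its values.

Write $g_{-i}$ for the rewards other than $g_i$.

**Lemma 2.** *Let $T$ be unbiased, and let $\bar T$ be its average over all relabelings of the samples. Then $V(\bar T,F)\le V(T,F)$, and $\bar T_i=s_i-b(g_{-i})$ for some symmetric function $b$. Conversely, every such transformation is unbiased. The same holds if rewards are restricted to $\{0,1\}$.*

*Proof.* Averaging preserves unbiasedness, and by convexity it does not increase $V$. We may write $\bar T_i-s_i=\Delta(g_i;g_{-i})$, with $\Delta$ symmetric in its second argument.

Take $F$ with finite support $A$, and $z:A\to\mathbb R$ with $\mathbb E_Fz=0$. The policy $P_\theta(y)\propto F(y)e^{\theta z(y)}$ with reward $y$ has score $z$ at $\theta=0$. Unbiasedness gives $\mathbb E[\Delta(g_1;g_{-1})z(g_1)]=0$. As $z$ is arbitrary, $\mathbb E\Delta(y;g_{-1})$ is the same for all $y\in A$. Completeness, applied to $\Delta(y;\cdot)-\Delta(y';\cdot)$ for every $A$, shows that $\Delta$ does not depend on its first argument.

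The converse holds because $z_i$ has mean zero and is independent of $g_{-i}$. ∎

Define
$$
b_F(g_{-1})=\mathbb E[s_1\mid g_{-1}],\qquad V_n^\star(F)=n\,\mathbb E\operatorname{Var}(s_1\mid g_{-1}).
$$
For $T_i=s_i-b(g_{-i})$ we then have
$$
V(T,F)=V_n^\star(F)+n\,\mathbb E(b-b_F)^2 .
\tag{3}
$$
By Lemma 2, $V_n^\star(F)$ is the minimum of $V(T,F)$ over all unbiased transformations. The minimizer depends on $F$, so we call it the *oracle*. Our objects of study are
$$
R(T)=\sup_F\frac{V(T,F)}{V_n^\star(F)},\qquad R^\star(n,k)=\inf_{T\text{ unbiased}}R(T),
$$
where $F$ ranges over finitely supported laws other than point masses.

### 2.3 Centering Costs Exactly One Sample

For $n>k$, let $\rho(g_{-i})$ be the average of $\max_{j\in I}g_j$ over the $k$-subsets $I$ that omit $i$. The centered estimator of [3] is
$$
s_i^{(\mathrm{cen})}=s_i-\tfrac kn\,\rho(g_{-i}).
$$
Its weights sum to zero in every batch.

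**Theorem 1.** *For every $F$, $\;V(s^{(\mathrm{cen})},F)=V^\star_{n-1}(F)$. Moreover $R(s^{(\mathrm{cen})})=n/(n-k)$. Any unbiased $T$ with $\mathbb E\sum_iT_i=0$ for all $F$ has $R(T)\ge n/(n-k)$.*

*Proof.* Hoeffding's decomposition [13] writes $\max_{i\in I}g_i=\sum_{J\subseteq I}h_{|J|}(g_J)$ for $|I|=k$. Here each $h_j$ is symmetric and has mean zero in each of its arguments, so terms with different $J$ are orthogonal. Put $\zeta_j=\mathbb Eh_j^2$.

If $1\in J$ and $|J|=j$, the coefficient of $h_j(g_J)$ in $s_1$ is $\binom kj/\binom nj$. These terms make up $s_1-b_F$, and there are $\binom{n-1}{j-1}$ of each size. Hence
$$
V_n^\star(F)=\sum_{j=1}^k\frac{j\binom kj^2\zeta_j}{\binom nj}.
\tag{4}
$$
If $1\notin J$, the coefficient is $\frac kn\binom{k-1}j/\binom{n-1}j$ in $b_F$ and $\frac kn\binom kj/\binom{n-1}j$ in $\frac kn\rho(g_{-1})$. The difference is $\frac jn\binom kj/\binom{n-1}j$. By (3),
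$$
V(s^{(\mathrm{cen})},F)=\sum_{j=1}^kj\binom kj^2\zeta_j\left[\frac1{\binom nj}+\frac{j/n}{\binom{n-1}j}\right]=\sum_{j=1}^k\frac{j\binom kj^2\zeta_j}{\binom{n-1}j}=V_{n-1}^\star(F).
$$
The $j$th term here is $n/(n-j)$ times the $j$th term of (4), so the ratio is at most $n/(n-k)$. For Bernoulli($p$) rewards, expanding $1-\prod_i(1-g_i)$ gives $\zeta_j=p^j(1-p)^{2k-j}$. As $p\to1$ the term $j=k$ dominates, so the bound is sharp.

Finally, if $\mathbb E\sum_iT_i=0$ for all $F$, then the function $b$ of Lemma 2 always has the same mean as $\frac kn\rho$. Completeness gives $\bar T=s^{(\mathrm{cen})}$. ∎

Thus no transformation can gain more than one sample over centering. That sample can be worth a large factor in variance, and we now determine how much of the factor can be recovered.

## 3 Binary Rewards

From now on write
$$
m=n-1,\qquad a=k-1,\qquad N=n-k=m-a,
$$
so that $\varepsilon=m/N^2$. Let the pass rate be $p\in(0,1)$, with $q=1-p$ and odds $\lambda=p/q$. Let $c$ be the number of successes among $g_{-1}$.

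Counting subsets gives $s_1^{(\mathrm{loo}-1)}=\frac knw(c)g_1$. By Lemma 2, a symmetric unbiased transformation has the form
$$
T_1=\tfrac kn\,w(c)\big(g_1-\alpha(c)\big)\qquad(0\le c\le N)
$$
for some function $\alpha$. For $c>N$ it is a function of $c$ alone, which is best set to zero. PKPO uses $\alpha=0$, centering uses $\alpha=c/N$, and the oracle uses $\alpha=p$.

Define the *tilted law*
$$
\pi(c)\propto\binom mcp^cq^{m-c}\,w(c)^2\qquad(0\le c\le N).
$$
Then $V_n^\star=\frac{k^2}npq\,\mathbb Ew(c)^2$, and
$$
\frac{V(T,F)}{V_n^\star(F)}=1+L_\alpha(p),\qquad\text{where}\quad L_\alpha(p)=\frac{\mathbb E_\pi(\alpha(c)-p)^2}{pq}.
\tag{5}
$$
The task is therefore to estimate $p$ from a draw of $\pi$. Since $w(c+1)/w(c)=(N-c)/(m-c)$,
$$
(c+1)\,\pi(c+1)=\lambda\,r(c)\,\pi(c),\qquad\text{where}\quad r(c)=\frac{(N-c)^2}{m-c}.
\tag{6}
$$

### 3.1 A Tilted Baseline

Let $N\ge1$. Summing (6) gives $\mathbb E_\pi[qc-p\,r(c)]=0$. Solving $qc=p\,r(c)$ for $p$ yields the function $\beta$ of (1):
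$$
\beta(c)=\frac c{\ell(c)},\qquad\gamma(c)\equiv1-\beta(c)=\frac{r(c)}{\ell(c)},\qquad\ell(c)\equiv c+r(c)=m-2a+\frac{a^2}{m-c}.
$$
We need three facts about these functions on $\{0,\dots,N\}$.

1. $\ell$ is positive, increasing and convex. Its increments lie in $(0,1)$, because $m-c\ge a$.
2. Consequently $r$ is decreasing, from $r(0)=\ell(0)=1/\varepsilon$ to $r(N)=0$.
3. $\gamma$ is convex, because it is $(N-c)^2$ divided by the positive affine function $(m-c)\ell(c)$.

**Theorem 2.** *$L_\beta(p)\le\varepsilon$ for every $p\in(0,1)$.*

*Proof.* We first write the loss as the mean of a function that does not involve $p$. Take any $\alpha$ with $\alpha(0)=0$ and $\alpha(N)=1$. Since $\alpha-p=q\alpha-p(1-\alpha)$,
$$
\frac{(\alpha-p)^2}{pq}=\frac{\alpha^2}\lambda+\lambda(1-\alpha)^2-2\alpha(1-\alpha).
$$
Applying (6) to the first two terms gives $L_\alpha(p)=\mathbb E_\pi D_\alpha(c)$, where
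$$
D_\alpha(c)=\frac{r(c)}{c+1}\alpha(c+1)^2+\frac c{r(c-1)}\big(1-\alpha(c-1)\big)^2-2\alpha(c)\big(1-\alpha(c)\big).
\tag{7}
$$
The first term is omitted at $c=N$ and the second at $c=0$. It suffices to show that $D_\beta(c)\le\varepsilon$ for each $c$.

At $c=0$ we have $D_\beta(0)=r(0)/\ell(1)^2\le\varepsilon$.

For $c\ge1$, abbreviate $r=r(c)$, $\ell=\ell(c)$, $\ell_\pm=\ell(c\pm1)$ and $\delta=\ell-\ell_-\in(0,1)$. Then $r(c-1)=r+1-\delta$, so that $c\,r(c-1)-\ell_-=(c-1)(r-\delta)$. Therefore
$$
E\equiv D_\beta(c)-\frac1{\ell_-}=\frac{(c+1)r}{\ell_+^2}+\frac{(c-1)(r-\delta)}{\ell_-^2}-\frac{2cr}{\ell^2}.
$$
We claim that $E\le0$. If $c=N$, this follows from $r=0$. If $c=1<N$, it follows from $\ell_+\ge\ell$.

For $2\le c<N$, put $x=\delta/\ell\in(0,1)$. Then $\ell_-=\ell(1-x)$, and convexity gives $\ell_+\ge\ell(1+x)$. Thus
$$
\begin{aligned}
\ell^2(1-x^2)^2E&\le r\big[(c+1)(1-x)^2+(c-1)(1+x)^2-2c(1-x^2)^2\big]-(c-1)\delta(1+x)^2\\
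&\le r\,(6cx^2-4x)-\delta\\
&=\delta\big[\gamma(c)\,(6\beta(c)\delta-4)-1\big].
\end{aligned}
$$
This is negative, because $\delta<1$ and $(1-\beta)(6\beta-4)\le1/6$. Hence $D_\beta(c)\le1/\ell_-\le\varepsilon$. ∎

### 3.2 A Matching Lower Bound

**Theorem 3.** *Let $\alpha$ be arbitrary and let $\eta=\sup_pL_\alpha(p)$. If $n=k$ then $\eta=\infty$. If $n>k$ then:*

*(a) $\eta\ge\varepsilon/e$, and $\eta\ge\varepsilon$ when $n=k+1$;*

*(b) $\eta\ge\varepsilon/(1+2\varepsilon^{1/3})^2$;*

*(c) $\eta\ge\sup_pL_\beta(p)-3/\varepsilon$.*

*Proof.* Suppose that $\eta<\infty$. As $p\to0$ we have $\pi(0)\to1$, so (5) forces $\alpha(0)=0$. Keeping only the term $c=0$ then gives
$$
\eta\ge\lambda\,\pi(0)\qquad\text{for every }\lambda>0.
\tag{8}
$$
If $n=k$ then $\pi(0)=1$, a contradiction.

(a) By (6) and $r\le1/\varepsilon$, we have $\pi(c)\le\pi(0)(\lambda/\varepsilon)^c/c!$. So $\pi(0)\ge e^{-\lambda/\varepsilon}$, and we take $\lambda=\varepsilon$ in (8). If $N=1$ then $\pi(0)=1/(1+\lambda/\varepsilon)$, and we let $\lambda\to\infty$.

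(b) By (6), $\mathbb E_\pi c=\lambda\mathbb E_\pi r(c)$ and $\mathbb E_\pi c^2=\lambda\mathbb E_\pi[(c+1)r(c)]$. As $r$ is decreasing,
$$
\operatorname{Var}_\pi c=\mathbb E_\pi c+\lambda\operatorname{Cov}_\pi(r(c),c)\le\mathbb E_\pi c\le\lambda/\varepsilon.
\tag{9}
$$
Let $M(p)=\mathbb E_\pi\alpha(c)$. The laws $\pi$ form an exponential family in $\log\lambda$, so $M'(p)=\operatorname{Cov}_\pi(\alpha,c)/(pq)$. Since $\operatorname{Var}_\pi\alpha\le\eta pq$, Cauchy–Schwarz and (9) give $M'(p)\le\sqrt{\eta/\varepsilon}/q$. Integrating from $M(0+)=0$ yields $M(p)\le\sqrt{\eta/\varepsilon}\,p/q$.

On the other hand, $|M(p)-p|\le\sqrt{\eta pq}$. Combining the two bounds and dividing by $p$,
$$
1\le\sqrt{\eta/\varepsilon}\,\big(1+\lambda+\sqrt{\varepsilon/\lambda}\big).
$$
Take $\lambda=\varepsilon^{1/3}$.

(c) We have $(\beta-p)^2/(pq)\le\beta^2/\lambda+\lambda\gamma^2$. Because $\beta(c)^2\le c$, (9) gives $\mathbb E_\pi\beta^2/\lambda\le1/\varepsilon$. For $1\le c<N$,
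$$
\lambda\pi(c)\gamma(c)^2\le\frac{\lambda\pi(c)r(c)^2}{c^2}=\frac{(c+1)r(c)}{c^2}\,\pi(c+1)\le\frac2\varepsilon\,\pi(c+1),
$$
and $\gamma(N)=0$. Hence $L_\beta(p)\le\lambda\pi(0)+3/\varepsilon$, which is at most $\eta+3/\varepsilon$ by (8). ∎

Inequality (8) explains the threshold. After seeing only failures, the baseline must be zero, or the ratio diverges on hard tasks. But under the tilted law, seeing only failures remains likely until the odds of success reach about $n/(n-k)^2$.

## 4 Continuous Rewards

For a level $t$, let $c_t$ count the rewards in $g_{-1}$ that exceed $t$. Put $p_t=\mathbb P[g>t]$ and $q_t=1-p_t$. Applying the identity $(y-y')_+=\int\mathbf 1[y'\le t<y]\,dt$ to each subset gives
$$
s_1^{(\mathrm{loo}-1)}=\frac kn\int w(c_t)\,\mathbf 1[g_1>t]\,dt.
\tag{10}
$$
We use the binary baseline at every level:
$$
s_1^{(\mathrm{tilt})}=\frac kn\int w(c_t)\big(\mathbf 1[g_1>t]-\beta(c_t)\big)\,dt,
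\tag{11}
$$
and likewise for the other samples. The subtracted term depends only on $g_{-1}$, so the transformation is unbiased. The integrand vanishes outside the range of the rewards, since $w(m)=0$ and $\beta(0)=0$. Summing over the gaps between sorted rewards gives (2).

Theorem 2 does not yet bound the ratio, because the errors at different levels could be more strongly correlated than the oracle's terms. We rule this out using the following lemma and the convexity of $\gamma$.

**Lemma 3.** *If $H:\{0,\dots,N\}\to[0,\infty)$ is non-increasing, then $\mathbb E_\pi[(\gamma(c)-q)H(c)]\ge0$.*

*Proof.* We have $\gamma-q=(p\,r-q\,c)/\ell$. By (6), the expectation equals
$$
p\sum_{c=0}^{N-1}\pi(c)\,r(c)\left[\frac{H(c)}{\ell(c)}-\frac{H(c+1)}{\ell(c+1)}\right].
$$
Every term is nonnegative, as $\ell$ is increasing. ∎

**Theorem 4.** *For $n>k$, binary rewards are the worst case: $R(s^{(\mathrm{tilt})})=1+\sup_pL_\beta(p)$.*

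*Proof.* Let $\eta=\sup_pL_\beta(p)$. By (5), only the upper bound needs proof. The oracle is (11) with $p_t$ in place of $\beta(c_t)$. So (3) gives
$$
V_n^\star(F)=\frac{2k^2}n\iint_{t<u}A(t,u)\,dt\,du,\qquad V(s^{(\mathrm{tilt})},F)-V_n^\star(F)=\frac{2k^2}n\iint_{t<u}K(t,u)\,dt\,du,
$$
where
$$
\begin{aligned}
A(t,u)&=p_uq_t\,\mathbb E[w(c_t)w(c_u)],\\
K(t,u)&=\mathbb E\big[w(c_t)w(c_u)\,(\gamma(c_t)-q_t)(\gamma(c_u)-q_u)\big].
\end{aligned}
$$
We show that $K(t,u)\le\eta A(t,u)$ for every $t<u$. If $q_t=0$ or $p_u=0$, both sides vanish. Otherwise put $p=p_u$, $q=q_u$ and $\tau=q_t/q_u\in(0,1]$, and let $\pi$ be the tilted law for this $p$.

*Reduction to one level.* Given $c_u=c\le N$, the count $J=m-c_t$ is Binomial$(m-c,\tau)$. Since $w(c_t)=\binom Ja/\binom ma$ and $\binom{m-c}J\binom Ja=\binom{m-c}a\binom{N-c}{J-a}$, every function $\phi$ satisfies
$$
\mathbb E[w(c_t)\phi(c_t)\mid c_u=c]=\tau^a\,w(c)\,\mathbb E\,\phi(N-B_{N-c}),
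$$
where $B_y$ is Binomial$(y,\tau)$. Put
$$
G(c)=\tau^{-1}\,\mathbb E\,\gamma(N-B_{N-c}),\qquad C=\tau^{a+1}\,\mathbb Ew(c_u)^2.
$$
Using $q_t=\tau q$, we obtain
$$
A(t,u)=C\,pq,\qquad K(t,u)=C\;\mathbb E_\pi[(\gamma-q)(G-q)].
$$

*Comparison of $G$ with $\gamma$.* The function $\psi(y)=\gamma(N-y)$ is convex, and $\psi(0)=0$. As $B_y\le y$,
$$
\tau^{-1}\big(\mathbb E\psi(B_{y+1})-\mathbb E\psi(B_y)\big)=\mathbb E[\psi(B_y+1)-\psi(B_y)]\le\psi(y+1)-\psi(y).
$$
So $H=\gamma-G$ is non-increasing in $c$, and $H(N)=0$. By Lemma 3,
$$
\mathbb E_\pi[(\gamma-q)(G-q)]\le\mathbb E_\pi(\gamma-q)^2=pq\,L_\beta(p)\le\eta\,pq.\qquad∎
$$

The proof applies unchanged to any reward law with finite variance. Lemma 2 and Theorems 2–4 now give our main result.

**Corollary 1.** *Let $2\le k<n$ and $\varepsilon=(n-1)/(n-k)^2$. Then*
$$
1+\varepsilon\max\Big\{\frac1e,\frac1{(1+2\varepsilon^{1/3})^2}\Big\}\;\le\;R^\star(n,k)\;\le\;R(s^{(\mathrm{tilt})})\;\le\;\min\Big\{1+\varepsilon,\ R^\star(n,k)+\frac3\varepsilon\Big\}.
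$$
*Furthermore, $R^\star(k+1,k)=k+1$ and $R^\star(k,k)=\infty$.*

In particular, $(R(s^{(\mathrm{tilt})})-1)/(R^\star-1)$ is at most $e$, and tends to one as $\varepsilon\to0$ or $\varepsilon\to\infty$. Since $\varepsilon=(k-1)/N^2+1/N$, the least number of spare samples that permits a ratio of $1+\eta$, for $0<\eta\le1$, is
$$
n-k=\Theta\big(\sqrt{k/\eta}+1/\eta\big).
$$
By Theorem 1, centered transformations need $n-k\ge k/\eta$.

## 5 Examples

### 5.1 Ratios at Practical Batch Sizes

For $(n,k)=(16,8)$, $(16,12)$ and $(256,240)$, the worst-case ratio of the centered estimator is $2$, $4$ and $16$. That of the tilted estimator is below $1.24$, $1.94$ and $2$.

The following table evaluates (5) at $n=16$ and $k=8$, one of the settings used in [1].

| Pass rate $p$ | $\to0$ | $0.1$ | $0.5$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|
| $s^{(\mathrm{loo}-1)}$ | 1.00 | 1.11 | 2.00 | 10.00 | $\infty$ |
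| $s^{(\mathrm{cen})}$ | 1.07 | 1.09 | 1.24 | 1.59 | 2.00 |
| $s^{(\mathrm{tilt})}$ | 1.21 | 1.20 | 1.17 | 1.09 | 1.02 |

The first row equals $1/(1-p)$ for all $n$ and $k$, so $R(s^{(\mathrm{loo}-1)})=\infty$. The other two estimators of [1], $s$ and $s^{(\mathrm{loo})}$, also have infinite ratio. They give nonzero weights to an all-correct batch, whereas $V_n^\star\to0$ as $p\to1$.

### 5.2 Hard Tasks

The tilted estimator does not win on every task. Its largest gains are on easy tasks, where the absolute variance is small. On hard tasks $s^{(\mathrm{loo}-1)}$ is already close to the oracle. As a result, its largest absolute variance can hardly be improved.

**Theorem 5.** *Over reward laws on $[0,1]$,*
$$
\sup_FV(s^{(\mathrm{loo}-1)},F)\le\frac k{k-1}\,\sup_FV_n^\star(F).
$$

*Proof.* By (10), $s^{(\mathrm{loo}-1)}(g)$ is the average over $t\in[0,1]$ of the same transformation applied to the indicators $\mathbf 1[g_i>t]$. By Jensen's inequality it suffices to consider Bernoulli laws. For these, $\binom mcw(c)=\binom Nc$ gives
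$$
V(s^{(\mathrm{loo}-1)},F)=\frac{k^2}n\,pq^{k-1}\,\mathbb E\,w(B),\qquad B\sim\text{Binomial}(N,p).
$$
Both $pq^{k-1}$ and $\mathbb Ew(B)$ are non-increasing for $p\ge1/k$. The maximum is thus attained at some $p\le1/k$, where the ratio to the oracle is $1/q\le k/(k-1)$. ∎

For binary rewards, one baseline combines both guarantees, at the price of a constant factor in the excess.

**Theorem 6.** *Let $n\ge k+2$, and let $\alpha$ equal $\beta$ except that $\alpha(1)=0$. Then $L_\alpha(p)\le8\min\{\varepsilon,\,p/(1-p)\}$.*

See Appendix A.3 for the proof.

## 6 Conclusions and Outlook

The cost of not knowing a task's reward distribution, when estimating the max@k gradient without bias, is a variance factor of $1+\Theta(n/(n-k)^2)$. A closed-form transformation attains it at the computational cost of PKPO. To do so it gives up centering, which is provably suboptimal for this criterion.

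Our upper bounds control the full gradient error only up to the factor $\kappa$ of Section 2.1, and we have not run training experiments. The $\sqrt k$ lower bound concerns estimators that see one batch from one task. A learned critic, or information shared across tasks, could evade it, although no such baseline can go below $V_n^\star$. It would be useful to know the optimal ratio for other specific objectives, such as majority voting.

## A Additional Theoretical Statements and Proofs

### A.1 The Lower Bound Holds for Nonlinear Estimators

Consider four actions $(g,z)\in\{0,1\}\times\{\pm1\}$ with reward $g$. For $|\xi|<1$ define the policy
$$
P_\theta(g,z)\propto p^gq^{1-g}\,\big(1+\xi z(g-p)\big)\,e^{\theta z}.
$$
At $\theta=0$ the pass rate is $p$ and $\mathbb Ez=0$, so the score is $z$. When also $\xi=0$, the oracle's gradient variance is exactly $V_n^\star$, by Lemma 1.

**Theorem 7.** *Let $\Phi$ be any function of the $n$ rewards and scores that is unbiased for the pass@k gradient at $\theta=0$, for all $p$ and $\xi$. Then there is an $\alpha$ such that, at $\xi=0$,*
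$$
\operatorname{Var}\Phi\ge(1+L_\alpha(p))\,V_n^\star\qquad\text{for every }p.
$$
*Thus Theorem 3 bounds the actual variance of $\Phi$.*

*Proof.* Expand $\Phi=\sum_J\Phi_J(g)\prod_{i\in J}z_i$ and put $T_i=\Phi_{\{i\}}$. Since $\mathbb E[z\mid g]=\xi(g-p)$, unbiasedness reads
$$
\sum_J\xi^{|J|}\,\mathbb E\Big[\Phi_J(g)\prod_{i\in J}(g_i-p)\Big]=\xi\,kpq^k.
$$
Comparing coefficients of $\xi$ gives $\sum_i\mathbb E[T_i\,(g_i-p)]=kpq^k$ for all $p$. Every policy with binary rewards has $\mathbb E[z\mid g]=(g-p)\nabla_\theta p/(pq)$. Hence $T$ is an unbiased transformation for binary rewards.

At $\xi=0$ the terms of the expansion are orthogonal, so $\operatorname{Var}\Phi\ge V(T,F)$. Now apply Lemma 2 and (5). ∎

### A.2 General Objectives Admit No Such Improvement

Replace the maximum by any symmetric function $h$ of $k$ binary rewards. Up to an additive constant, these are the weighted sums of order statistics considered in [6]. Lemma 2 and the upper bound $1+k/(n-k)$ of Theorem 1 hold with the same proofs. In this generality, the centered estimator has the optimal order.

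**Theorem 8.** *For all $2\le k<n$ there is an $h$ for which every unbiased transformation has ratio at least $1+k/(48e(n-k))$.*

*Proof.* Equation (5) holds with $w$ replaced by $w_h(c)$, the average of $h(1,g_B)-h(0,g_B)$ over the $a$-subsets $B$ of the other samples. The tilted law is now supported where $w_h\ne0$.

If $h$ is the elementary symmetric polynomial of degree $j+1\le k$, then $w_h(c)=\binom aj\binom cj/\binom mj$. By linearity, $w_h$ can be any polynomial of degree at most $a$. Let $d=\min(a,N)\ge1$ and choose
$$
w_h(c)=\frac{\binom{m-c}{a-d}}{\binom m{a-d}}\prod_{j=1}^d\Big(1-\frac cj\Big).
$$
Then $w_h(0)=1$, so the argument for (8) applies. The only other nonzero values occur for $d<c\le N+d$, where $|w_h(c)|=\binom{c-1}d\binom{N+d}c/\binom mc$. For these $c$,
$$
\binom mcw_h(c)^2\le4^c\Big(\frac{e(N+d)}c\Big)^c\Big(\frac{N+d}m\Big)^c\le\Big(\frac{16eN^2}{(d+1)m}\Big)^c\le\Big(\frac{16eN}k\Big)^c.
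$$
The last step uses $(d+1)m\ge kN$, which holds for either value of $d$. With $\lambda=k/(32eN)$ we get $1/\pi(0)\le1+\sum_{c\ge2}2^{-c}=3/2$, and (8) gives the claim. ∎

### A.3 Proof of Theorem 6

Since $N\ge2$, we have $\alpha(0)=0$ and $\alpha(N)=1$, so (7) applies. It gives $D_\alpha(0)=0$ and
$$
D_\alpha(1)=\frac{2r(1)}{\ell(2)^2}+\frac1{r(0)}\le3\varepsilon.
$$
At $c=2$, the first term of (7) is $3r(2)/\ell(3)^2$ or is absent, and the subtracted term is $4r(2)/\ell(2)^2$. Therefore
$$
D_\alpha(2)\le\frac2{r(1)}=\frac{2(m-1)}{(N-1)^2}\le8\varepsilon.
$$
For $c\ge3$, $D_\alpha(c)=D_\beta(c)\le\varepsilon$. Hence $L_\alpha(p)\le8\varepsilon(1-\pi(0))$. Finally, $1-\pi(0)\le\min\{1,\mathbb E_\pi c\}\le\min\{1,\lambda/\varepsilon\}$ by (9). ∎

## B Implementation

```python
import numpy as np

def s_tilt(g: np.ndarray, k: int) -> np.ndarray:
  """Equation (2), for a float array g with 2 <= k < len(g)."""
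  n = len(g)
  N = n - k
  c = np.arange(N + 1)
  w, beta = np.zeros(n), np.ones(n)
  w[:N+1] = np.cumprod(np.r_[1.0, (N - c[:-1]) / (n - 1 - c[:-1])])
  beta[:N+1] = c / (c + (N - c)**2 / (n - 1 - c))
  order = np.argsort(-g)
  gap = -np.diff(g[order])
  up = (w * (1 - beta))[:-1] * gap
  down = (w * beta)[1:] * gap
  out = np.empty(n)
  out[order] = np.r_[np.cumsum(up[::-1])[::-1], 0] - np.r_[0, np.cumsum(down)]
  return out * k / n
```
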